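# Learning residual dependence between outcomes of mixed type at any signal strength: minimax rates under Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many observations are needed to learn the residual dependence among $q$ binary and continuous outcomes in a latent Gaussian regression on $p$ covariates. We assume that the covariates are standard Gaussian, that each outcome has at most $s$ non-zero coefficients ($8\le s\le p$), and that its signal is at most $R\ge1$ noise standard deviations. We determine the minimax rate for every residual correlation up to logarithmic factors. For two binary outcomes and $s=p$ we determine it up to constants: consistent estimation is possible if and only if
$$n\gg R^2+\min\{R^2\sqrt p,\;R^{4/3}p^{2/3}\}.$$
For coefficients of order one ($R=\sqrt p$) the threshold is $p^{4/3}$. Estimating the linear predictors to within the noise level needs at least $p^{3/2}$ observations, up to a logarithm. The rates are attained in polynomial time. For precision matrices with bounded column sums, they also give the threshold for recovering the residual network, up to factors logarithmic in $n$, $p$ and $q$. When $s=p$, $q$ is fixed and the residual covariance is well conditioned, the posterior under a hierarchical Gaussian prior attains them up to logarithms without knowing $R$.

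## 1 Introduction

Joint regressions are often fitted for the sake of their residual dependence. An ecologist, for instance, wants to know which species occur together more often than climate explains. When some outcomes are binary and others continuous, a standard model treats them as partial observations of a latent vector $z\sim\mathcal N_q(B^\top x,\Omega^{-1})$ (Chib and Greenberg, 1998). The residual network is the support of $\Omega$.

Ghosh and Deshpande (2025) fit this model with spike-and-slab LASSO priors. Going beyond Wang et al. (2025), who treat $B$ alone, they state a contraction rate for $\Omega$. It is the rate for fully observed Gaussian data, and its hypotheses place no condition on $B$.

But if the covariates predict a binary outcome well, the residual matters only for the few observations near the threshold. Locating those observations appears to require an accurate estimate of $B$. This raises two questions: how hard is it to learn the residual dependence, and must $B$ be learned first? We answer both for Gaussian covariates.

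- **Residual correlations.** Each outcome has an *effective variance*, determined by its type, the signal strength and the ratio $s/n$. These variances give the minimax rate for every pair of outcomes up to logarithms (Theorems 1 and 2). For two binary outcomes without sparsity, the rate is sharp up to constants (Corollary 1). No consistent rate holds uniformly in $B$.
- **The residual network.** With bounded column sums, the threshold for exact recovery depends on whether there are zero, one, or at least two binary outcomes. Otherwise $q$ enters only through $\log q$ (Theorem 3).
- **The posterior.** Without sparsity and for fixed $q$, a rotation-invariant prior attains the rates up to logarithms, even when the linear predictors cannot be estimated to the noise level (Theorem 4 and Proposition 1).

For $s=p$ and $R=\sqrt p$, the required sample sizes are as follows, up to logarithms.

| Target | Sample size |
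|---|---|
| Correlation of two continuous outcomes | $p$ |
| Correlation of a binary and a continuous outcome | $p^{5/4}$ |
| Correlation of two binary outcomes | $p^{4/3}$ |
| Linear predictor of a binary outcome, to the noise level | at least $p^{3/2}$ |

The closest earlier work falls into three groups.

Dicker (2014) and Verzelen and Gassiat (2018) estimate the noise level of one continuous outcome without estimating its coefficients. Our rate for continuous pairs is essentially theirs. Kong and Valiant (2018) and Chen et al. (2024) develop related moment methods for binary outcomes, and Chen et al. assume bounded signal strength.

Hsu and Mazumdar (2024), Kuchelmeister and van de Geer (2024) and Chen and Mazumdar (2026a,b) allow strong signals. They study the direction or norm of the coefficient vector of a single binary outcome.

Fan et al. (2017) recover latent networks from mixed data without covariates, and Chakraborty et al. (2021) treat many binary outcomes with a moderate number of covariates. We know of no earlier minimax rate for dependence between binary outcomes in which both $p$ and $R$ grow.

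Section 2 gives the model, Section 3 the estimator, and Section 4 the results. Section 5 discusses their limits. All proofs are in the Supplementary Materials.

## 2 Modeling Mixed-type Responses

We observe $n$ independent copies of $(x,y)$, where $z\mid x\sim\mathcal N_q(B^\top x,\Sigma)$ and $\Sigma=\Omega^{-1}$. For a continuous outcome $y_k=z_k$. For a binary outcome $y_k=\operatorname{sign}(z_k)$ and $\sigma_{kk}=1$. Write $b_k$ for the $k$-th column of $B$.

Our target is the residual correlation matrix $P=(\rho_{kl})$, where $\rho_{kl}=\sigma_{kl}/\sqrt{\sigma_{kk}\sigma_{ll}}$. Its inverse has the same support as $\Omega$.

### 2.1 Assumptions and effective variances

- **(A1)** $x\sim\mathcal N_p(0,I)$.
- **(A2)** Each $b_k$ has at most $s$ non-zero entries, where $8\le s\le p$.
- **(A3)** $\|b_k\|^2\le R^2\sigma_{kk}$ for every $k$, where $R\ge1$.

Let $\Theta(s,R)$ be the set of $(B,\Sigma)$ satisfying (A2) and (A3). The case $s=p$ imposes no sparsity. In that case any known design covariance reduces to (A1) by whitening.

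The effective variance of outcome $k$ is
$$
v_k(n)=\begin{cases}R+R^2\min(1,s/n),&k\text{ binary},\\ 1+R^2\,\mathbb 1(n<s),&k\text{ continuous}.\end{cases}
$$
The binary value is never smaller than the continuous one. With $\kappa=\min(s,\sqrt p)$, define
$$
\epsilon_{kl}(n)=\sqrt{\frac{v_k(n)v_l(n)}{n}}+\max\{v_k(n),v_l(n)\}\,\frac{\kappa}{n}. \tag{1}
$$

The binary formula has a simple interpretation. The linear predictor plus noise can be resolved to about $r=1+R\min(1,s/n)$ noise units. A fraction $r/R$ of the observations lie that close to the threshold, and each carries information $r^{-2}$. The average information is therefore $1/(Rr)=1/v_k$.

### 2.2 Prior specification

Our Bayesian result covers priors invariant under rotations of $B$. An example is
$$
B=\Xi A/\sqrt p, \tag{2}
$$
where $\Xi$ is $p\times q$ with independent standard normal entries and $A$ is $q\times q$ with independent standard Cauchy entries. Independently, the free entries of $\Sigma$ have a positive continuous density. Given $A$, the rows of $B$ are independent $\mathcal N_q(0,A^\top A/p)$. The prior thus learns both the size of each outcome's coefficients and the overlap between outcomes.

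## 3 An algorithm for estimating residual correlations

Fix a confidence parameter $t\ge1$ and a large universal constant $C_0$, and put
$$\nu=\frac{n}{C_0\,t\log(ep/s)}.$$
Assume $\nu\ge1$, since otherwise our bounds are trivial. Split the sample into $L=\lceil4t\rceil$ groups, and each group into five batches of size $N=\lfloor n/(5L)\rfloor$. The last two batches are used only in Theorem 1(ii).

Let $H_s$ keep the $s$ largest entries of a vector in absolute value and set the rest to zero. For $\beta\in\mathbb R^p$, define the working residual
$$
\xi_k(\beta)=\begin{cases}\sqrt{\pi/2}\,\{y_k-\operatorname{sign}(\beta^\top x)\},&k\text{ binary},\\ y_k-\beta^\top x,&k\text{ continuous},\end{cases}
$$
and let $\bar g_k(\beta)$ be a batch average of $\xi_k(\beta)x$. Steps 1–3 are run in each group.

**Step 1: pilot vectors (batch 1).** For a binary outcome, let $J=\lfloor\log_2N\rfloor$ and form disjoint sub-batches of sizes $N_j=\lfloor N/2^{J-j+1}\rfloor$, for $j=1,\dots,J$. Start from the first coordinate vector. On each sub-batch in turn, replace $\beta$ by $H_s(\beta+\bar g_k(\beta))$ scaled to unit length.

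For a continuous outcome, start from zero. If $\nu\ge s$, apply $\beta\leftarrow H_s(\beta+\bar g_k(\beta))$ a total of $\lceil\log_2R\rceil$ times on the whole batch. Call the results $\beta_k$, and write $\xi_k=\xi_k(\beta_k)$.

**Step 2: covariance around the pilots (batch 2).** If $k$ or $l$ is continuous, let $\hat V_{kl}$ be the average of $\xi_k\xi_l$. If both are binary, including $k=l$, put $\hat y_k=\operatorname{sign}(\beta_k^\top x)$ and
$$
\hat V_{kl}=\hat r(y_k,y_l)-\hat r(y_k,\hat y_l)-\hat r(\hat y_k,y_l)+\hat r(\hat y_k,\hat y_l).
$$
Here $\hat r(a,b)=\cos(\pi f)$, where $f$ is the fraction of the batch on which $a\ne b$.

**Step 3: removing the pilots' error (batches 2 and 3).** Let $\bar g'_k$ and $\bar g''_k$ be $\bar g_k(\beta_k)$ computed on these two batches. Put $\tilde e_k=H_s(\beta_k+\bar g_k')-\beta_k$ and
$$
\hat Q_{kl}=\begin{cases}\langle\bar g'_k,\bar g''_l\rangle,&s>\sqrt p,\\ \langle\tilde e_k,\bar g''_l\rangle+\langle\bar g''_k,\tilde e_l\rangle-\langle\tilde e_k,\tilde e_l\rangle,&s\le\sqrt p.\end{cases}
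$$
The group's output is $(\hat V_{kl}-\hat Q_{kl})/(\hat T_k\hat T_l)^{1/2}$, where $\hat T_k$ is the batch-2 average of $y_k^2$.

**Step 4: aggregation.** For $k\le l$, let $\hat c_{kl}$ be the median of the group outputs. Set $\hat\rho_{kl}=\hat c_{kl}/(\hat c_{kk}\hat c_{ll})^{1/2}$, clipped to $[-1,1]$. Use zero if either diagonal entry is not positive.

Step 1 is iterative hard thresholding (Blumensath and Davies, 2009) and its binary version (Jacques et al., 2013; Matsumoto and Mazumdar, 2024). Step 3 applies the quadratic statistics of Dicker (2014) and the correction of Guo et al. (2019) to working residuals.

The gain comes from Step 2. Each of its four tetrachoric correlations fluctuates at order $N^{-1/2}$, but their errors cancel to first order in the pilots' accuracy.

## 4 Theoretical Results

Throughout, $c$ and $C$ are positive universal constants, $\lesssim$ hides such a constant, and $C_1=1280$.

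### 4.1 Minimax rates for residual correlations

**Theorem 1 (Upper bound).** *Let $k\neq l$.*

*(i) Under (A1)–(A3), $\;\mathbb P\{|\hat\rho_{kl}-\rho_{kl}|>C\epsilon_{kl}(\nu)\}\le e^{-t}$.*

*(ii) Let $s=p$ and $\nu\ge p$. Suppose instead that $x\sim\mathcal N_p(0,\Gamma)$ with $\Gamma\succ0$ unknown, and that $b_k^\top\Gamma b_k\le R^2\sigma_{kk}$ for all $k$. Then a polynomial-time modification of $\hat\rho_{kl}$ satisfies the same bound.*

**Theorem 2 (Lower bound).** *Under (A1), every estimator $\tilde\rho$ satisfies*
$$
\sup_{\Theta(s,R)}\mathbb P\left(|\tilde\rho-\rho_{kl}|\ge c\min\left\{1,\frac{\epsilon_{kl}(C_1n)}{\log(en)}\right\}\right)\ge\frac14 .
$$
*The logarithm can be omitted if both outcomes are continuous, or if both are binary and $s=p$. If the outcomes have the same type, then every test of $\rho_{kl}=0$ against alternatives at least this large has maximal error probabilities summing to at least $1/2$.*

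**Corollary 1 (Two binary outcomes).** *Assume (A1) and let $s=p$. At any fixed confidence level above $3/4$, the minimax error over $\Theta(p,R)$ for the residual correlation of two binary outcomes is of order*
$$
\min\left\{1,\ \frac R{\sqrt n}+R^2\min\left(\frac{\sqrt p}{n},\frac{p}{n^{3/2}}\right)\right\}.
$$
*Uniformly consistent estimation is possible if and only if*
$$\frac{n}{R^2+\min(R^2\sqrt p,\;R^{4/3}p^{2/3})}\to\infty .$$
*For $R\ge p^{1/4}$, the same threshold holds when the design covariance is unknown.*

The term $R/\sqrt n$ reflects the scarcity of observations near both thresholds. The term $R^2p/n^{3/2}$, which governs $p\ll n\ll pR$, is the price of not knowing which observations they are. Yet throughout that range the coefficients are hard to learn.

**Proposition 1.** *Assume (A1), let outcome $k$ be binary, and suppose $R\min(1,s/n)\ge C\sqrt{\log(en)}$. Then every estimator $\tilde b$ satisfies*
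$$\sup_{\Theta(s,R)}\mathbb P\left\{\|\tilde b-b_k\|\ge \frac{cR\min(1,s/n)}{\sqrt{\log(en)}}\right\}\ge\frac12 .$$

Take $R=\sqrt p$ and $n$ slightly above $p^{4/3}$. The residual correlation is then estimated consistently, while the linear predictors are uncertain by nearly $p^{1/6}$ noise standard deviations in the worst case.

The simulations of Ghosh and Deshpande (2025) have $R^2\gtrsim 2.5p>n$, so even $R/\sqrt n$ exceeds one. Our worst-case bound is consistent with the near-chance network recovery in their supplement, although it does not predict those particular numbers.

### 4.2 Recovery of the residual network

Let $\Theta(s,R;M,\omega)$ contain the parameters in $\Theta(s,R)$ for which $P^{-1}$ has absolute column sums at most $M$, and non-zero off-diagonal entries at least $\omega$ in absolute value. Put $\epsilon_*(n)=\max_{k\ne l}\epsilon_{kl}(n)$.

**Theorem 3 (Network recovery).** *Assume (A1), $q\ge3$ and $M\ge3$.*

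*(i) Let $\nu=n/\{C_0(t+2\log q)\log(ep/s)\}$. If $\omega>CM^2\epsilon_*(\nu)$, a polynomial-time procedure recovers the support of $\Omega$ with probability at least $1-e^{-t}$, throughout $\Theta(s,R;M,\omega)$.*

*(ii) If $\omega\le c\min\{1,\epsilon_*(C_1n)/\log(en)\}$, every procedure fails with probability at least $1/4$ somewhere in $\Theta(s,R;M,\omega)$.*

For $s=p$, $R=\sqrt p$, fixed $M$ and small fixed $\omega$, the sample size needed is $p$, $p^{5/4}$ or $p^{4/3}$, up to logarithms. These cases correspond to zero, one, or at least two binary outcomes. In the middle case, the hard edge in our proof joins two *continuous* outcomes that share a binary neighbor.

### 4.3 Posterior contraction

Let $s=p$ and $(B_0,\Sigma_0)\in\Theta(p,R)$. We assume the following.

- **(B1)** Under the prior $\Pi$, $(OB,\Sigma)$ has the same law as $(B,\Sigma)$ for every orthogonal $O$.
- **(B2)** The eigenvalues of $\Sigma_0$ lie in $[k_1^{-1},k_1]$, $n\ge4k_1^2$, and
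$$\Pi\Big(\min_O\|OB-B_0\|_F^2+\|\Sigma-\Sigma_0\|_F^2\le1/n\Big)\ge e^{-\Delta}.$$

Assumption (B2) asks for mass near the orbit of $B_0$, which is determined by the $q\times q$ matrix $B_0^\top B_0$. Its cost therefore need not grow with $p$.

**Theorem 4 (Posterior contraction).** *Assume (A1), (B1) and (B2). For $u\ge1$, $k\ne l$ and $\nu=n/\{C_0(\Delta+2u)\}$,*
$$
\mathbb E_0\,\Pi\big(|\rho_{kl}-\rho_{0,kl}|>C\epsilon_{kl}(\nu)\mid\text{data}\big)\le C(k_1)/u .
$$
*For fixed $q$ and $k_1$, and $p\ge64q$, the prior (2) satisfies (B1) and (B2) with $\Delta=O(\log(enR))$.*

This is a frequentist statement about the ordinary posterior at each true parameter. The prior (2) does not depend on $R$.

## 5 Discussion

Strong covariate effects make residual dependence harder to learn, and (1) quantifies the loss. In the dense, strong-signal regime, the dependence can still be learned from polynomially fewer observations than the linear predictors require.

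Our results have several limits. The upper bounds use Gaussian covariates and thresholds at zero, and we allow an unknown design covariance only when $s=p$ and $n\gtrsim p$. Logarithmic gaps remain for sparse coefficients and for mixed pairs, and Theorem 3 leaves a factor $M^2$. Theorem 4 does not exploit sparsity, and for the prior (2) the cost $\Delta$ grows with $q$. Whether element-wise spike-and-slab posteriors attain these rates remains open.

## References

Blumensath, T. and Davies, M. (2009). Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.* 27.

Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA* 106.

Chakraborty, A., Ou, R. and Dunson, D. (2021). Bayesian inference on high-dimensional multivariate binary responses. arXiv:2106.02127.

Chen, J. and Mazumdar, A. (2026a). Finite-sample performance of gradient descent in logistic regression with Gaussian design. arXiv:2606.21683.

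Chen, J. and Mazumdar, A. (2026b). Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Chib, S. and Greenberg, E. (1998). Analysis of multivariate probit models. *Biometrika* 85.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.

Dicker, L. (2014). Variance estimation in high-dimensional linear models. *Biometrika* 101.

Fan, J., Liu, H., Ning, Y. and Zou, H. (2017). High dimensional semiparametric latent graphical model for mixed data. *JRSS B* 79.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.

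Ghosh, S. and Deshpande, S. K. (2025). High-dimensional regression with outcomes of mixed-type using the multivariate spike-and-slab LASSO. arXiv:2506.13007.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317.

Guo, Z., Wang, W., Cai, T. and Li, H. (2019). Optimal estimation of genetic relatedness in high-dimensional linear models. *JASA* 114.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.

Hsu, D. and Mazumdar, A. (2024). On the sample complexity of parameter estimation in logistic regression with normal design. arXiv:2307.04191.

Ingster, Y., Tsybakov, A. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.

Jacques, L., Laska, J., Boufounos, P. and Baraniuk, R. (2013). Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Trans. Inf. Theory* 59.

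Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Kuchelmeister, F. and van de Geer, S. (2024). Finite sample rates for logistic regression with small noise or few samples. *Sankhya A*.

Matsumoto, N. and Mazumdar, A. (2024). Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. *J. ACM* 71.

Raskutti, G., Wainwright, M. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *JMLR* 11.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.

Wang, S.-H., Bai, R. and Huang, H.-H. (2025). Two-step mixed-type multivariate Bayesian sparse variable selection with shrinkage priors. *Electron. J. Stat.* 19.

---

# Supplementary Materials

## A Proofs

Put $m=s\log(ep/s)$. We use three standard Gaussian facts.

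- **(F1)** The singular values of an $a\times b$ standard Gaussian matrix, $a\le b$, lie in $\sqrt b\pm(\sqrt a+u)$. Each side fails with probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001).
- **(F2)** For $G\sim\mathcal N_p(0,I)$, $\;\mathbb E\max_{|J|\le2s}\|G_J\|^2\lesssim m$.
- **(F3)** Standard jointly normal variables with correlation $\cos\alpha$ have opposite signs with probability $\alpha/\pi$ (Sheppard's formula).

### A.1 Working residuals

Here we assume only (A1) and (A2). Rescaling a continuous outcome does not change a group's output. We may therefore normalize every latent variable to
$$z_k=\theta_k^\top x+\psi_k\varepsilon_k,\qquad\|\theta_k\|^2+\psi_k^2=1,$$
with $\varepsilon_k$ standard normal. Put $c_{kl}=\psi_k\psi_l\rho_{kl}$.

Fix vectors $\beta_k$, of unit length for binary outcomes, and define
$$
U_k=\beta_k^\top x,\qquad e_k=\theta_k-\beta_k,\qquad D_k=z_k-U_k,\qquad d_k^2=\operatorname{Var}D_k=\|e_k\|^2+\psi_k^2 .
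$$
Let $w_k=d_k$ for binary outcomes and $w_k=d_k^2$ for continuous ones. Then $\|e_k\|\le d_k\le\sqrt{2w_k}$, and
$$
c_{kl}=\operatorname{Cov}(D_k,D_l)-\langle e_k,e_l\rangle. \tag{A.1}
$$
For a binary outcome, let $F_k=\mathbb 1(y_k\ne\hat y_k)$ and let $A_k$ be the angle between $z_k$ and $U_k$. Then $\mathbb EF_k=A_k/\pi$ and $A_k\le\pi d_k/2$.

**Lemma A1.** *(a) For any linear functional $\ell$ of $(x,\varepsilon)$,*
$$\mathbb E\xi_k\ell=\operatorname{Cov}(D_k,\ell),\qquad\mathbb E\xi_k^2\ell^2\le7w_k\mathbb E\ell^2,\qquad\mathbb E\xi_k^2\le7w_k.$$
*(b) The average $\bar g_k$ over $N$ fresh observations has mean $e_k$ and covariance at most $7w_kI/N$. Moreover, $\mathbb E\max_{|J|\le2s}\|(\bar g_k-e_k)_J\|^2\lesssim w_km/N$.*

*Proof.* (a) For a continuous outcome $\xi_k=D_k$, and these are Gaussian moment bounds.

For a binary outcome, the identity follows from $\mathbb E[\operatorname{sign}(V)\ell]=\sqrt{2/\pi}\operatorname{Cov}(V,\ell)$ for standard normal $V$. Also $\xi_k^2=2\pi F_k$. Let $G$ be a standard bivariate normal vector spanning $(z_k,U_k)$, and write $\ell=a^\top G+\ell^\perp$ with $\ell^\perp$ independent of $G$. The indicator $F_k$ depends only on the direction of $G$, which is independent of $\|G\|$. Hence
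$$\mathbb EF_k\ell^2\le(2\|a\|^2+\operatorname{Var}\ell^\perp)\,\mathbb EF_k,$$
which gives the bounds.

(b) The mean and covariance follow from (a). Let $H$ project onto the span of $\theta_k$ and $\beta_k$. Then $\mathbb E\|H(\bar g_k-e_k)\|^2\le14w_k/N$. Given the working residuals, $(I-H)\bar g_k$ is centered Gaussian with covariance $N^{-2}\sum_i\xi_{ik}^2\,(I-H)$. Apply (F2) and Jensen's inequality. ∎

**Lemma A2 (Cancellation).** *For binary $k,l$ and $d=\max(d_k,d_l)$,*
$$\mathbb E|\hat V_{kl}-\operatorname{Cov}(D_k,D_l)|\lesssim(d+N^{-1})/\sqrt N.$$
*When $k=l$, the left side is also $\lesssim d^{3/2}/\sqrt N+d/N$.*

*Proof.* For $k=l$, we have $d_k^2=2-2\cos A_k$ and $\hat V_{kk}=2-2\cos\hat A_k$, with $\mathbb E(\hat A_k-A_k)^2\lesssim d/N$. Taylor's theorem gives both bounds.

For $k\ne l$, let $\alpha$ be the angle between $U_k$ and $U_l$, and set
$$a=\pi\mathbb E[\hat y_k\hat y_lF_k],\qquad b=\pi\mathbb E[\hat y_k\hat y_lF_l],\qquad g=-2\pi\mathbb E[\hat y_k\hat y_lF_kF_l].$$
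Since $y_k=\hat y_k(1-2F_k)$, (F3) gives
$$
\operatorname{Cov}(D_k,D_l)=\Psi(\alpha,a,b,g):=\cos(\alpha+a+b+g)-\cos(\alpha+a)-\cos(\alpha+b)+\cos\alpha .
$$
The estimate $\hat V_{kl}$ is $\Psi$ evaluated at the corresponding batch averages. We have $|a|,|b|,|g|\lesssim d$. The mean squared errors are $O(1/N)$ for $\hat\alpha$, $O(d/N)$ for $\hat a$ and $\hat b$, and $O(f/N)$ for $\hat g$, where $f=\mathbb EF_kF_l\lesssim d$.

We claim that $f\sin^2\alpha\le16d^2$. This is immediate if $\sin\alpha<4d$. Otherwise, put $U=(U_k,U_l)$ and $D=(D_k,D_l)$, and write $D=TU+D^\perp$ with $D^\perp$ independent of $U$. The least eigenvalue of $\operatorname{Cov}U$ is at least $\sin^2\alpha/2$, so
$$\|TU\|\le2d\|U\|/\sin\alpha\le\|U\|/2.$$
If $F_kF_l=1$, then $\|U\|\le\|D\|$, and hence $\|U\|\le2\|D^\perp\|$. The density of $U$ is at most $(2\pi\sin\alpha)^{-1}$ and $\mathbb E\|D^\perp\|^2\le2d^2$. Thus $f\le4d^2/\sin\alpha$, proving the claim.

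First replace $(a,b,g)$ by their estimates, holding $\alpha$ fixed. At the true point,
$$|\partial_a\Psi|+|\partial_b\Psi|\lesssim d,\qquad|\partial_g\Psi|\lesssim\sin\alpha+d,$$
and all second derivatives are bounded. The expected change is therefore
$$\lesssim d\sqrt{d/N}+(\sin\alpha+d)\sqrt{f/N}+d/N\lesssim d/\sqrt N.$$

Now replace $\alpha$. Everywhere, $|\partial_\alpha\Psi|\le2|b|+|g|$. By Cauchy–Schwarz, the expected change is $\lesssim N^{-1/2}(d+\sqrt{d/N})\lesssim(d+N^{-1})/\sqrt N$. ∎

### A.2 Proof of Theorem 1

Put $\delta=\min(1,s/\nu)$ and $\bar\psi_k=\psi_k+1/R$. By the choice of $C_0$, we have $N\ge C'\nu\log(ep/s)$ with $C'$ as large as needed. In particular, $m/N\le s/\nu$ and $\delta\ge1/N$.

**Lemma A3.** *Assume (A1) and (A2), but not necessarily (A3). With probability at least $1-e^{-t}$,*
$$|\hat c_{ab}-c_{ab}|\le C\bar\psi_a\bar\psi_b\,\epsilon_{kl}(\nu)\qquad\text{for all }a,b\in\{k,l\}.$$

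*Proof.* It suffices to prove these bounds for one group with probability $0.9$. Hoeffding's inequality then bounds the failure probability of the medians by $e^{-0.32L}\le e^{-t}$.

For $s$-sparse $\theta$ and any vector $v$, let $J$ be the union of the supports of $\theta$ and $H_s(v)$. Since $H_s(v)$ is a best $s$-sparse approximation of $v_J$,
$$
\|H_s(v)-\theta\|\le2\|(v-\theta)_J\|,\qquad|J|\le2s. \tag{A.2}
$$

*Binary pilots.* Consider one update and write $v=H_s(\beta+\bar g)$. Since $1-\|\theta\|\le\psi$, the new value of $d$ satisfies
$$d_{\rm new}\le\big|1-\|v\|\big|+\|v-\theta\|+\psi\le2\|v-\theta\|+2\psi .$$
By (A.2) and Lemma A1, its value $d^{(j)}$ after sub-batch $j$ obeys
$$
\mathbb Ed^{(j)}\le C\sqrt{m\,\mathbb Ed^{(j-1)}/N_j}+2\psi\le\tfrac14\mathbb Ed^{(j-1)}+Cm/N_j+2\psi. \tag{A.3}
$$
We have $N_j\ge2^{j-J-2}N$ and $d\le2$ always. Summing the recursion gives $\mathbb Ed^{(J)}\lesssim\psi+\delta$.

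*Continuous pilots.* If $\nu<s$, then $d=1$. Otherwise $N\ge C'm$. By (F1) and a union bound, with probability $0.995$ every principal submatrix of the batch second-moment matrix of size at most $3s$ is within $1/4$ of the identity in operator norm.

On this event, (A.2) shows that each iteration halves $\|\beta-\theta\|$, up to the additive term
$$2\psi\max_{|J|\le2s}\Big\|\Big(N^{-1}\sum_i\varepsilon_ix_i\Big)_J\Big\|.$$
By (F2), this term has second moment $O(\psi^2)$. Thus $d\lesssim\psi+1/R$ with probability $0.99$.

In summary, each pilot satisfies the following with probability $0.99$:
$$
d_k\lesssim\bar\psi_k+\delta\ \ (\text{binary}),\qquad d_k\lesssim\bar\psi_k+\mathbb 1(\nu<s)\ \ (\text{continuous}).
$$
Since $\bar\psi_k\ge1/R$, in both cases
$$
w_k\lesssim\bar\psi_k^2\,v_k(\nu). \tag{A.4}
$$
We condition on pilots satisfying these bounds.

*The correction.* We claim that
$$
\mathbb E|\hat Q_{ab}-\langle e_a,e_b\rangle|\lesssim\sqrt{w_aw_b}\,\frac\kappa\nu+\frac{d_a\sqrt{w_b}+d_b\sqrt{w_a}}{\sqrt\nu}. \tag{A.5}
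$$
For $s>\sqrt p$, the error is
$$\langle\bar g_a'-e_a,\bar g''_b-e_b\rangle+\langle e_a,\bar g_b''-e_b\rangle+\langle\bar g'_a-e_a,e_b\rangle .$$
By Lemma A1, the three second moments are $O(pw_aw_b/N^2)$, $O(d_a^2w_b/N)$ and $O(d_b^2w_a/N)$.

For $s\le\sqrt p$, the error is
$$-\langle\tilde e_a-e_a,\tilde e_b-e_b\rangle+\langle\tilde e_a,\bar g_b''-e_b\rangle+\langle\bar g''_a-e_a,\tilde e_b\rangle .$$
Here $\mathbb E\|\tilde e_a-e_a\|^2\lesssim w_as/\nu$ by (A.2). Cauchy–Schwarz bounds the first term, and independence of the batches bounds the other two. This proves (A.5).

*Collecting errors.* If $a$ or $b$ is continuous, Lemma A1 shows that $\hat V_{ab}$ is unbiased, with standard deviation $\lesssim\sqrt{w_aw_b/\nu}$. If $a\ne b$ are both binary, Lemma A2 bounds its expected error by a multiple of
$$(\bar\psi_a+\bar\psi_b+\delta)/\sqrt\nu\lesssim\bar\psi_a\bar\psi_b(R+R^2\delta)/\sqrt\nu.$$
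Together with (A.1), (A.4) and (A.5), this gives expected error $\lesssim\bar\psi_a\bar\psi_b\epsilon_{kl}(\nu)$, except on a binary diagonal.

On a binary diagonal the expected error is $\lesssim w_a\kappa/\nu+d_a^{3/2}/\sqrt\nu$. Since $\sqrt\delta\le\sqrt{s/\nu}\le\kappa/\sqrt\nu$,
$$
\frac{d_a^{3/2}}{\sqrt\nu}\lesssim\bar\psi_a^2\left(\sqrt{\frac R\nu}+R^2\delta\,\frac\kappa\nu\right)\lesssim\bar\psi_a^2\,\epsilon_{kl}(\nu).
$$

Finally, $|\hat T_a^{-1/2}-1|\lesssim N^{-1/2}$ with probability $0.99$, and $|c_{ab}|\le\bar\psi_a\bar\psi_b$. So the last division preserves the bounds. Markov's inequality completes the proof. ∎

*Part (i).* Under (A3), $\psi_k\ge(\sqrt2R)^{-1}$, so $\bar\psi_k\lesssim\psi_k$. If $\epsilon_{kl}(\nu)$ is below a small constant, Lemma A3 gives $|\hat\rho_{kl}-\rho_{kl}|\lesssim\epsilon_{kl}(\nu)$. Otherwise this follows from clipping.

*Part (ii).* Within each group, whiten the covariates by the second-moment matrix of batch 4. Since $N\ge C'p$, (F1) shows that with probability $0.99$ the new covariance $\tilde\Gamma$ has $\|\tilde\Gamma-I\|_{\rm op}\le\eta$, for a small constant $\eta$ of our choice.

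Run Steps 1 and 2 unchanged. In the analysis, measure lengths in the $\tilde\Gamma$-norm. For a binary outcome, put $\lambda=\|\beta\|_{\tilde\Gamma}=1+O(\eta)$ and $e=\theta-\beta/\lambda$. Then $\mathbb E\bar g=\tilde\Gamma e$ and
$$(\beta+\bar g)/\lambda=\theta+(\tilde\Gamma/\lambda-I)e+(\bar g-\tilde\Gamma e)/\lambda .$$
The extra term has length $O(\eta d)$, so the last bound in (A.3) persists. The argument for continuous pilots is unchanged.

In Step 3, use $\hat Q_{ab}=\bar g_a'^{\top}\hat G\bar g_b''$, where $\hat G=(N-p-1)(\sum_ix_ix_i^\top)^{-1}$ is computed on batch 5. This statistic is invariant under linear changes of coordinates, so we may analyze it with $\tilde\Gamma=I$.

For a unit vector $u$, $u^\top\hat Gu\sim(N-p-1)/\chi^2_{N-p+1}$, which has mean $1$ and variance $O(1/N)$. By polarization, the additional expected error is
$$\lesssim N^{-1/2}\big(d_a+\sqrt{pw_a/N}\big)\big(d_b+\sqrt{pw_b/N}\big).$$
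Since $p\le N$, this is dominated by (A.5). The rest of the proof is unchanged. ∎

### A.3 Two indistinguishability lemmas

Call two residual correlation matrices *confusable* if every test between the corresponding subsets of $\Theta(s,R)$ has maximal error probabilities summing to at least $1/2$.

To prove confusability, it suffices to give a prior on parameters with each correlation matrix, such that:

- each prior puts mass at least $0.98$ on $\Theta(s,R)$;
- the two marginal laws of the data are within total variation distance $0.4$.

Both constructions add a random component to the coefficients, which we call a *mask*. It acts as extra noise near the threshold. Let $f_k$ denote the $k$-th coordinate vector, and $x_{\cdot j}\in\mathbb R^n$ the $j$-th column of the design.

**Lemma A4.** *If $0<r_0\le c\min\{1,\sqrt{v_k(16n)v_l(16n)/n}\}$, then $I$ and $I+r_0(f_kf_l^\top+f_lf_k^\top)$ are confusable.*

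*Proof.* Take $(k,l)=(1,2)$, and let the other outcomes be independent noise. Put $R_0=R/2$.

*Step 1: a path of priors.* For $0\le r\le r_0\le1/8$, define $\gamma$ near zero by $\sin\gamma=-r/R_0^2$. Choose disjoint coordinate blocks of sizes $h_1,h_2\le s/4$, avoiding the first two coordinates. Let $X_1,X_2$ be the corresponding design submatrices. Set
$$b_1=R_0f_1+\tau_1u_1/\sqrt{h_1},\qquad b_2=R_0(\sin\gamma\,f_1+\cos\gamma\,f_2)+\tau_2u_2/\sqrt{h_2},$$
where $u_1,u_2$ are independent standard Gaussian vectors on the two blocks. We will take $\tau_j\le R/1024$. Markov's inequality then gives the required mass on $\Theta(s,R)$.

Write the noise for outcome $j$ as $\eta_j+\zeta_j\in\mathbb R^n$. All entries have variance $1/2$, and the only non-zero covariance is $\operatorname{Cov}(\eta_{1i},\eta_{2i})=r$. Define the offsets
$$o_1=R_0x_{\cdot1}+\eta_1,\qquad o_2=R_0(\sin\gamma\,x_{\cdot1}+\cos\gamma\,x_{\cdot2})+\eta_2 .$$
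The choice of $\gamma$ makes $o_1$ and $o_2$ independent for every $r$. Their entries have variance $\varsigma^2=R_0^2+1/2$, and $R/2\le\varsigma\le R$.

Let $p_j(y\mid o,X)$ be the law of the $n$ observations of outcome $j$, after integrating out $u_j$ and $\zeta_j$. Let
$$S_j=\nabla_o\log p_j(Y_j\mid o_j,X_j).$$
For a test $\varphi$, the expectation of $\varphi$ given the design and $\eta$ is a smooth function of the offsets, with bounded derivatives. Gaussian interpolation in $r$ and the chain rule give
$$
\frac{d}{dr}\mathbb E_r\varphi=\mathbb E_r\big[\varphi\,\{\langle S_1,S_2\rangle+R_0\gamma'\langle S_2,x^\perp\rangle\}\big],\qquad x^\perp=\cos\gamma\,x_{\cdot1}-\sin\gamma\,x_{\cdot2}.
$$

The vector $x^\perp$ is standard Gaussian and independent of $S_2$, and $|R_0\gamma'|\le2/R_0$. The scores $S_1$ and $S_2$ are independent, and each has a law invariant under signed permutations. For a uniform signed permutation matrix $W$ and fixed vectors $a,b$, we have $\mathbb E\langle a,Wb\rangle^2=\|a\|^2\|b\|^2/n$. Therefore
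$$
\Big|\frac{d}{dr}\mathbb E_r\varphi\Big|\le\frac{\mathbb E\|S_1\|\,\mathbb E\|S_2\|}{\sqrt n}+\frac{4\,\mathbb E\|S_2\|}{R}. \tag{A.6}
$$

*Step 2: continuous scores.* Drop the subscript $j$. Here $\mathbb E\|S\|^2=\mathbb E\operatorname{tr}(\tau^2XX^\top/h+I/2)^{-1}\le2n$.

If $16n<s$, take $h=2n+2$ and $\tau=R/1024$. The inverse Wishart mean gives $\mathbb E\|S\|^2\le2n/\tau^2$. Otherwise take $\tau=0$. In both cases, $\mathbb E\|S\|\lesssim\sqrt{n/v(16n)}$.

*Step 3: binary scores.* Put $\mu_i=o_i+\tau(Xu)_i/\sqrt h$. The score $S$ is the conditional expectation, given $(Y,o,X)$, of the vector with entries
$$S^0_i=\sqrt2\,Y_i\,\phi(\sqrt2\mu_i)/\Phi(\sqrt2Y_i\mu_i).$$
We have $\mathbb E[|S_i^0|\mid\mu_i]=2\sqrt2\phi(\sqrt2\mu_i)$, and $\mathbb E[(S^0_i)^2\mid\mu_i]$ is an integrable function of $\mu_i$. The density of $o_i$ is at most $(\sqrt{2\pi}\varsigma)^{-1}$. Integrating over $o_i$ gives
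$$
\mathbb E\|S\|^2\lesssim n/\varsigma,\qquad\mathbb E|o_iS_i|\le(1+\tau)/\varsigma. \tag{A.7}
$$

Suppose first that $n\ge R$ and $\tau:=R\min(1,s/n)/1024\ge1$. Take $h=\lceil64n\tau/\varsigma\rceil$, so that $64\tau\le h\le s/4$.

Shifting $o$ by $\tau Xa/\sqrt h$ has the same effect as shifting $u$ by $a$. Differentiating at $a=0$ gives
$$
\frac{\tau}{\sqrt h}X^\top S=\mathbb E[u\mid Y,o,X],\qquad\text{so}\qquad\mathbb E\|X^\top S\|\le h/\tau. \tag{A.8}
$$

Although $X^\top$ may have a large kernel, it is almost injective on vectors concentrated near the threshold. To use this, put $\lambda_i=|o_i|/\tau$ and
$$\mathcal M=\min_{\|a\|=1}\Big\{\|X^\top a\|+\sum_i\lambda_i|a_i|\Big\}.$$
We bound $\mathcal M$ as in Raskutti et al. (2010). Gordon's (1988) inequality states that, for unit vectors $a,b$ and continuous $F$,
$$\mathbb E\min_a\max_b\{a^\top Xb+F(a)\}\ge\mathbb E\min_a\max_b\{g^\top a+g'^\top b+F(a)\},$$
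where $g$ and $g'$ are independent standard Gaussian vectors. It gives
$$\mathbb E[\mathcal M\mid o]\ge\tfrac34\sqrt h-\sqrt Q,\qquad Q=\sum_i\mathbb E_g(|g_i|-\lambda_i)_+^2 .$$

The summands of $Q$ are independent and lie in $[0,1]$. Integrating over $o_i$ gives $\mathbb EQ\le n\tau/\varsigma\le h/64$. Hence
$$\mathbb P(Q>h/16)\le e^{(e-1)h/64-h/16}\le e^{-h/32}.$$
Since $\mathcal M$ is 1-Lipschitz in $X$, Gaussian concentration now gives $\mathbb P(\mathcal M<\sqrt h/4)\le2e^{-h/32}$.

Outside this event,
$$\|S\|\le4h^{-1/2}\Big(\|X^\top S\|+\sum_i\lambda_i|S_i|\Big).$$
On the event itself, use Cauchy–Schwarz. By (A.7) and (A.8),
$$
\mathbb E\|S\|\lesssim\frac{\sqrt h}{\tau}+\frac{n}{\varsigma\sqrt h}+\sqrt{\frac n\varsigma}\,e^{-h/64}\lesssim\sqrt{\frac n{\varsigma\tau}}\lesssim\sqrt{\frac n{v(n)}} .
$$

In the remaining cases take $\tau=0$, so that $\mathbb E\|S\|\lesssim\sqrt{n/R}$ by (A.7). If $n\ge R$, then $v(n)\lesssim R$ in these cases, and the same bound holds. If $n<R$, we may replace this outcome's effective variance by $R$. The minimum in the lemma equals one both before and after the replacement.

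*Step 4: conclusion.* Every effective variance is at most $2R^2$, so the right side of (A.6) is $\lesssim\sqrt{n/(v_1v_2)}$. Integrating over $[0,r_0]$ bounds the total variation distance by $0.4$ when $c$ is small. ∎

Let $\ell_k=\log(en)$ if outcome $k$ is binary and $n>s/C_1$. Let $\ell_k=1$ otherwise.

**Lemma A5.** *Let $\Lambda\succeq I/2$ be a correlation matrix. Let $a\in\mathbb R^q$ have at most two non-zero entries, with*
$$\|a\|^2\le\tfrac14,\qquad\sum_k\frac{a_k^2\ell_k}{v_k(C_1n)}\le\frac{c\kappa}n .$$
*Then $\Lambda$ and the correlation matrix of $\Lambda-aa^\top$ are confusable.*

*Proof.* Label the outcomes in the support of $a$ by indices in $\{1,2\}$. Give all other outcomes zero coefficients.

*Step 1: the priors.* Split the coordinates after the first two into a mask block of size $h=\lfloor s/4\rfloor\ge s/8$ and a remaining block $\mathcal A$, with $|\mathcal A|\ge p/2$. Put $j=\lceil\kappa/8\rceil$, so that $j^2\le|\mathcal A|$. Let $w$ equal $j^{-1/2}$ on a uniformly random $j$-subset of $\mathcal A$, and zero elsewhere.

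Under the null, the noise covariance is $\Lambda$ and
$$b_k=(R/4)f_k+\tau_ku_k/\sqrt h,$$
with independent standard Gaussian vectors $u_k$ on the mask block. Under the alternative, add $a_kw$ to $b_k$ and use noise covariance $\Lambda-aa^\top$. Then rescale binary outcomes to unit noise variance.

We will take $\tau_k\le R/40$. The parameters lie in $\Theta(s,R)$ whenever both $\|u_k\|^2\le100h$, which has probability at least $0.98$.

*Step 2: informative observations.* Choose $\tau_k$ and a set $I_k$ of observations as follows, with $\mathcal L=\log(200n)$.

- If $n\le s/C_1$, take $I_k=\{1,\dots,n\}$ and $\tau_k=R/40$.
- If $n>s/C_1$ and $k$ is continuous, take $I_k=\{1,\dots,n\}$ and $\tau_k=0$.
- Otherwise, take $\tau_k=c_2Rs/(n\sqrt{\mathcal L})$ if this is at least one, and $\tau_k=0$ if not. Put
$$I_k=\{i:(R/4)|x_{ik}|\le(1+10\tau_k)\sqrt{2\mathcal L}\}.$$

Outcomes outside the support of $a$ have $I_k=\{1,\dots,n\}$ and $\tau_k=0$.

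Let $\pi_k=\mathbb P(i\in I_k)$. In the third case, $\pi_k\le50\max(1,\tau_k)\sqrt{\mathcal L}/R$. So for $k$ in the support of $a$, in every case,
$$
(1+\tau_k^2)/\pi_k\gtrsim v_k(C_1n)/\ell_k. \tag{A.9}
$$
For a small constant $c_2$, we have $\tau_k\le R/40$. By Markov's inequality, we also have $\mathbb P(|I_k|>h/160)\le0.01$ whenever $\tau_k>0$.

In the third case, replace $y_{ik}$ by $\operatorname{sign}(x_{ik})$ for $i\notin I_k$. Given $u_k$ with $\|u_k\|^2\le100h$, and given $w$, the remainder of the latent variable is Gaussian with standard deviation at most $1+10\tau_k$. A union bound shows that the replacement changes the data with probability at most $0.04$ under either hypothesis.

*Step 3: extracting independent noise.* Let $X_k$ be the design restricted to rows $I_k$ and the mask block. If $1\le|I_k|\le h/160$, then $h\ge160$, and (F1) gives $X_kX_k^\top/h\succeq I/4$ with probability at least $0.99$. So this inequality holds for every masked outcome, outside a design event of probability $0.04$.

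Given such a design, the mask's contribution on $I_k$ is distributed as $\tau_kg_k/2$, with $g_k$ standard Gaussian, plus an independent Gaussian vector. The law of the latter does not depend on the hypothesis. The modified data can therefore be simulated, by the same rule under both hypotheses, from the design and the variables
$$W_{ik}=a_k\,w^\top x_i+\varepsilon_{ik}+\tau_kg_{ik}/2,\qquad i\in I_k .$$
Here $\varepsilon_i$ is the noise before rescaling, and the first term is absent under the null.

*Step 4: the second moment.* We use the method of Ingster et al. (2010). Let $V=\Lambda+\operatorname{diag}(\tau_k^2/4)$, let $K_i=\{k:i\in I_k\}$, and put $r_i^2=a_{K_i}^\top(V_{K_iK_i})^{-1}a_{K_i}$. Since $V\succeq\operatorname{diag}(1/2+\tau_k^2/4)$,
$$r_i^2\le\tfrac12,\qquad\mathbb Er_i^2\le4\sum_k\frac{a_k^2\pi_k}{1+\tau_k^2}.$$

Given $K_i$, the vector $W_i$ has covariance $V_{K_iK_i}$ under both hypotheses. Only its covariance with $w^\top x_i$ changes. A Gaussian integral shows that the likelihood ratios for $w$ and $w'$ have null inner product $(1-r_i^2\langle w,w'\rangle)^{-1}$ for observation $i$.

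The sets $K_i$ are independent across $i$. By (A.9) and the hypothesis of the lemma with $c$ small,
$$
1+\chi^2\le\mathbb E\exp\{2n\,\mathbb Er_1^2\,\langle w,w'\rangle\}\le\mathbb Ee^{H/10},
$$
where $H=j\langle w,w'\rangle$ is hypergeometric. Its moment generating function is bounded by the binomial one (Hoeffding, 1963). Hence
$$1+\chi^2\le\exp\{(e^{0.1}-1)j^2/|\mathcal A|\}\le1.12 .$$
The total variation distance between the original experiments is therefore at most $0.18+0.04+0.08<0.4$. ∎

### A.4 Proofs of Theorem 2, Corollary 1 and Proposition 1

*Theorem 2.* If two correlation matrices are confusable, every estimator errs by at least half their difference, with probability at least $1/4$, under one of them. Lemma A4 supplies the first term of (1), with no logarithm and with null value zero.

For the second term, suppose $v_k\ge v_l$, choosing $k$ to be binary if the types differ. Put
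$$\alpha^2=c\min\{1,\;v_k(C_1n)\kappa/(n\ell_k)\}.$$
Apply Lemma A5 with $a=\alpha f_k$, where $\Lambda$ has $\Lambda_{kl}=1/2$ and is otherwise the identity. The alternative correlation is $(2\sqrt{1-\alpha^2})^{-1}\ge1/2+\alpha^2/4$.

If the two types agree, we may instead take $\Lambda=I$ and $a=\alpha(f_k+f_l)$. The correlations are then $0$ and $-\alpha^2/(1-\alpha^2)$, which proves the testing claim.

For continuous outcomes, $\ell_k=1$. For two binary outcomes with $s=p$, either $n\le p/C_1$ and $\ell_k=1$, or $\sqrt p/n\lesssim n^{-1/2}$ and Lemma A4 alone suffices. ∎

*Corollary 1.* For two binary outcomes and $s=p$,
$$\epsilon_{kl}(n)=\{R+R^2\min(1,p/n)\}(n^{-1/2}+\sqrt p/n).$$
Considering $n\le p$ and $n>p$ separately shows that this has the stated order. Also, $\epsilon_{kl}(n/K)\le K^2\epsilon_{kl}(n)$ for $K\ge1$. Theorems 1 and 2 now give the rate, and letting $t\to\infty$ slowly gives the consistency threshold.

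If $R\ge p^{1/4}$, that threshold is at least $p$, so Theorem 1(ii) applies. ∎

*Proposition 1.* Use the null prior of Lemma A5 with $\Lambda=I$, masking only outcome $k$. The hypothesis ensures that $\tau_k\gtrsim R\min(1,s/n)/\sqrt{\log(en)}$.

The modified data depend on $u_k$ only through $X_ku_k$. When $|I_k|\le h/160$, the component of $u_k$ orthogonal to the rows of $X_k$ is thus an unobserved standard Gaussian vector of dimension $h'\ge h/2$. Any estimator is then within $\tau_k/10$ of $b_k$ with probability at most
$$\mathbb P(\chi^2_{h'}\le h'/50)\le\sqrt{e/50}<0.24.$$
The exceptional events have total probability at most $0.04$. ∎

### A.5 Proof of Theorem 3

*Part (i).* Use Theorem 1 with $t+2\log q$ in place of $t$, and put $\hat\rho_{kk}=1$. With probability at least $1-e^{-t}$, all entries of $\hat P-P$ are at most $\epsilon=C\epsilon_*(\nu)$ in absolute value.

Following Cai et al. (2011), let $\hat a_l$ minimize $\|a\|_1$ subject to $\|\hat Pa-f_l\|_\infty\le M\epsilon$. The vector $P^{-1}f_l$ is feasible, so $\|\hat a_l\|_1\le M$. Hence
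$$
\|\hat a_l-P^{-1}f_l\|_\infty\le M\big\{\|(P-\hat P)\hat a_l\|_\infty+\|\hat P\hat a_l-f_l\|_\infty\big\}\le2M^2\epsilon .
$$
Thresholding at $2M^2\epsilon$ recovers the support if $\omega>4M^2\epsilon$.

*Part (ii).* Suppose the number of binary outcomes is not one. Then $\epsilon_*$ is attained by a pair of the same type. The testing constructions in Theorem 2 confuse the empty graph with a one-edge graph, and both lie in $\Theta(s,R;M,\omega)$.

Now suppose only outcome 1 is binary. Lemma A4 handles the first term of $\epsilon_*$ in the same way. For the second term, apply Lemma A5 with $a=\alpha f_1$, where $\alpha$ is as in Section A.4, and
$$\Lambda_{12}=\Lambda_{13}=\tfrac14,\qquad\Lambda_{23}=\tfrac1{16}.$$
Let all other outcomes be independent.

Under the null, $(P^{-1})_{23}=0$. Under the alternative, $\rho_{12}=\rho_{13}=(4\sqrt{1-\alpha^2})^{-1}$ and $\rho_{23}=1/16$, so
$$(P^{-1})_{23}=\frac{\rho_{12}\rho_{13}-\rho_{23}}{\det P}\ge\frac{\alpha^2}{16}.$$
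In both cases the other two edges have magnitude at least $1/5$. A Neumann series bounds the column sums of $P^{-1}$ by $3$. Thus two different networks in the class are confusable. ∎

### A.6 Proof of Theorem 4

Write $\vartheta=(B,\Sigma)$. Let $\bar P_\vartheta$, with density $\bar p_\vartheta$, be the law of the whole data set under $(OB,\Sigma)$, averaged over a Haar-distributed orthogonal $O$.

By (B1), the marginal posterior of $\Sigma$ is unchanged if the likelihood is replaced by $\bar p_\vartheta$. That posterior is also unchanged when the covariates are rotated. By (A1), it therefore has the same distribution under the truth as under $\bar P_0$. We apply the testing argument of Ghosal et al. (2000) to this averaged experiment.

*Denominator.* On the set in (B2), data processing, convexity and the Gaussian divergence formula give $\mathrm{KL}(\bar P_0\|\bar P_\vartheta)\le K$, where $K$ depends only on $k_1$. Hence $\bar{\mathbb E}_0\{\log(\bar p_0/\bar p_\vartheta)\}_+\le K+1$. Jensen's and Markov's inequalities yield
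$$
\bar P_0\Big(\int\frac{\bar p_\vartheta}{\bar p_0}\,d\Pi<e^{-\Delta-u}\Big)\le\frac{K+1}u .
$$

*Test.* Put $t=\Delta+2u$ and $\epsilon=\epsilon_{kl}(\nu)$. We may assume that $\epsilon$ is below a small constant, since otherwise the claim is trivial. Let $\varphi$ reject when
$$|\hat\rho_{kl}-\rho_{0,kl}|>C_2\epsilon\qquad\text{or}\qquad\min(\hat c_{kk},\hat c_{ll})<\frac{3}{4(1+R^2)}.$$
Under the truth, $\psi_k^2,\psi_l^2\ge(1+R^2)^{-1}$. For large $C_2$, Lemma A3 bounds the rejection probability by $e^{-t}$.

Consider any parameter with $|\rho_{kl}-\rho_{0,kl}|>2C_2\epsilon$. On the event in Lemma A3, there are two cases.

- If $\psi_k^2,\psi_l^2\ge(1+4R^2)^{-1}$, then $|\hat\rho_{kl}-\rho_{kl}|\le C_2\epsilon$, and $\varphi$ rejects.
- If, say, $\psi_k^2<(1+4R^2)^{-1}$, then $\hat c_{kk}\le\frac{2}{5(1+R^2)}+4C\epsilon/R^2$, and $\varphi$ again rejects.

So the type II error is at most $e^{-t}$. Both bounds hold for every rotation of $B$, and hence in the averaged experiment. By Fubini's theorem, the expected posterior mass of $\{|\rho_{kl}-\rho_{0,kl}|>2C_2\epsilon\}$ is at most
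$$e^{-t}+\frac{K+1}u+e^{\Delta+u-t}\le\frac{K+3}u .$$

*The prior (2).* It satisfies (B1). By (F1), with probability at least $1/2$ the eigenvalues of $T=(\Xi^\top\Xi/p)^{1/2}$ lie in $[1/2,3/2]$. Put $A_0=(B_0^\top B_0)^{1/2}$. Polar decomposition gives, on this event,
$$\min_O\|OB-B_0\|_F\le\|TA-A_0\|_F\le\tfrac32\|A-T^{-1}A_0\|_F .$$
The entries of $T^{-1}A_0$ are at most $2R\sqrt{k_1}$ in absolute value. The cube of half-width $(3q\sqrt n)^{-1}$ around this matrix therefore has Cauchy mass at least $\{c/(q\sqrt n\,k_1R^2)\}^{q^2}$. On that cube, the squared distance above is at most $1/(4n)$.

For fixed $q$ and $k_1$, the event $\|\Sigma-\Sigma_0\|_F^2\le1/(2n)$ has prior mass at least a constant times a power of $1/n$. Thus $\Delta=O(\log(enR))$. ∎
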